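# The Depth of In-Context Diffusion: From Polylogarithmic for Gaussian Seeds to Linear in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Adibi, Jafari, Ghavamzadeh and Daneshmand showed that a frozen transformer with $L$ layers can run $L$ steps of closed-form diffusion on the samples in its prompt. We study how far this depth can be reduced, and find that the answer depends on the initial state, or seed.

We first construct a transformer of depth $O(\log(NL/\delta)\log L+\log(1/\varepsilon))$, with polylogarithmically many heads, that reproduces the output of all $L$ steps to accuracy $\varepsilon$ with probability $1-\delta$ over a Gaussian seed. One set of weights serves every prompt of $N$ points with norms up to nearly $L$, and the depth does not depend on the dimension.

We then prove that the exceptional seeds cannot be removed. A polynomial-size transformer that is accurate on every seed needs depth $\Omega(L)$, even with exponentially large weights and an error of a quarter of the data radius. On a single dataset, the required depth can be $O(\log^2L)$ for Gaussian seeds and $\Omega(L/\log^2L)$ for all seeds. The lower bounds are unconditional and concern the exact, unsmoothed score.

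## 1 Introduction

Constructions in the theory of in-context learning usually spend one transformer layer on each iteration of an algorithm. Adibi et al. [1] carried this approach over to data generation. Their Theorem 1 gives a softmax transformer of depth $L$ that computes

$$
\underbrace{(x_1,\dots,x_N,\ z_0)}_{\text{samples and seed}}\quad\longmapsto\quad \underbrace{z_L}_{\text{generated point}},
$$

where $z_L$ results from $L$ Euler steps of closed-form diffusion [2]. They also appeal to this correspondence between layers and steps when interpreting the weaker behavior of small language models.

A construction does not show that its depth is needed. This leaves the following question:

> *How many layers does it take to run $L$ steps of closed-form diffusion in context?*

### Contributions

*An exponential reduction in depth.* For a Gaussian seed, polylogarithmically many layers suffice (Theorem 1). The total number of attention heads, summed over all layers, is polylogarithmic as well. The samples need not be separated or low-dimensional, and we assume no Lipschitz bound on the score.

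*Optimality of linear depth on all seeds.* We construct a dataset on which the output of the sampler oscillates $L^{\Omega(L)}$ times along a line of seeds. Hence the depth in [1, Theorem 1] is optimal up to a constant factor among polynomial-size transformers (Theorem 2).

*The price of reliability.* In the range of Corollary 3, the depth needed for failure probability $\delta$ lies between $(\log\frac1\delta)^{1/8}$ and $\log\frac1\delta$, up to powers of $\log L$.

**Connections to prior work.** The upper bound uses collocation, which Gatmiry, Chen and Salim [3] applied to diffusion sampling following Lee, Song and Vempala [4]. The lower bound uses Telgarsky's oscillation counting [5] and rational approximation of networks [6]. The new steps are to show that the discrete trajectory is compressible for almost every seed, and that an exact empirical score can nevertheless fold a line of seeds at a constant fraction of its steps. Appendix A gives further comparisons and credits.

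## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Closed-form diffusion process

We use the grid $t_s=s/L$ of [2, Algorithm 1]. Given $x_1,\dots,x_N\in\mathbb R^d$, the sampler is

$$
z_{s+1}=z_s+\frac1L\cdot\frac{\sum_i w_ix_i-z_s}{1-t_s},\qquad w_i\propto\exp\Big(-\frac{\|z_s-t_sx_i\|^2}{2(1-t_s)^2}\Big),\qquad 0\le s<L,
$$

where the weights sum to one. This is the recursion of [1], written so that it is also defined at $t=0$.

It is convenient to rescale. Put

$$
y_s=\frac{z_s}{1-t_s},\qquad \lambda_s=\frac{s}{L-s},\qquad \Delta_s=\lambda_{s+1}-\lambda_s=\frac{L}{(L-s)(L-s-1)},
$$

and define

$$
m(\lambda,y)=\sum_iw_i(\lambda,y)\,x_i,\qquad w_i(\lambda,y)\propto\exp\big(\lambda\langle y,x_i\rangle-\tfrac12\lambda^2\|x_i\|^2\big).
$$

The sampler becomes

$$
y_0=z_0,\qquad y_{s+1}=y_s+\Delta_s\,m(\lambda_s,y_s)\quad(s\le L-2),\qquad z_L=m(\lambda_{L-1},y_{L-1}).\tag{1}
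$$

Let $\Sigma(\lambda,y)$ be the covariance of the samples under the weights $w_i$. If all $\|x_i\|\le R$, then

$$
\partial_ym=\lambda\Sigma,\qquad \operatorname{tr}\Sigma\le R^2.\tag{2}
$$

### 2.2 Embedding encoding

Our construction uses the encoding of [1], padded with zero coordinates. Token $i$ holds $x_i$, $\|x_i\|^2$ and the constant $1$. The last token also holds $z_0$ in a state block, from which the output $\hat z$ is read.

The lower bound allows more. The input matrix may be any affine function of $z_0$, with coefficients depending arbitrarily on the dataset. It may contain extra tokens, and the readout may be any linear map.

### 2.3 Transformer

As in [1], a layer consists of residual multi-head softmax attention followed by a residual two-layer ReLU network. Arithmetic is exact and there is no normalization.

A transformer has *size at most $S$* if:

- the numbers of tokens and of heads per layer, and the token, query and feedforward dimensions, are at most $S$;
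- all weights, biases, and encoding and readout coefficients have magnitude at most $2^S$.

Our construction works with full or causal attention. The lower bound permits any fixed attention masks.

## 3 Shallow Simulation of Closed-form Diffusion

Our first result compresses the entire Euler recursion.

**Theorem 1 (Polylogarithmic depth for Gaussian seeds).** *Let $N,d\ge1$, $L\ge3$ and $\varepsilon,\delta\in(0,1)$. Put*

$$
\Lambda=\log(NL/\delta),\qquad D=\Lambda\log L+\log(1/\varepsilon).
$$

*There is a transformer with $O(D)$ layers, $O(D^2)$ heads per layer, token and feedforward dimensions $O(dD^2)$, and weights of magnitude at most $L^2$, with the following property. For every dataset with $\max_i\|x_i\|\le cL/\sqrt\Lambda$,*

$$
\Pr_{z_0\sim\mathcal N(0,I_d)}\big[\|\hat z-z_L\|\le\varepsilon\big]\ge1-\delta .
$$

*The parameters depend only on $N,d,L,\varepsilon,\delta$.*

When $N$, $1/\varepsilon$ and $1/\delta$ are polynomial in $L$, the depth is $O(\log^2L)$. The transformer returns the point that the $L$-step sampler would produce from the same seed, including its discretization error. The condition on the norms says that the first Euler step is small compared with the noise. For any fixed dataset and $\delta$, it holds once $L$ is large.

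The proof is in Appendix B and has three parts. A change of variables shows that a typical Euler trajectory avoids the regions where the score is steep. Along such a trajectory, all but $O(\Lambda)$ steps fall into $O(\Lambda\log L)$ windows, and on each window the increments are close to a low-degree polynomial in the step index. Attention heads then evaluate the score at a few steps per window and refine these polynomials in parallel.

**Remark 1 (Relation to high-accuracy samplers).** The collocation sampler of [3] takes $\tilde O((R/\sigma)^2)$ iterations for data of radius $R$ and final noise level $\sigma$. Here $\sigma\approx1/L$, so that bound exceeds $L$ already on the unit ball. Chen, Chewi, Daskalakis and Rakhlin [7] obtain a bound that is polylogarithmic for finitely supported data. Their algorithm is a rejection sampler that uses fresh randomness, and its guarantee concerns the output law. It does not compute the map $z_0\mapsto z_L$, which is the task in [1] and here.

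## 4 Limits of Shallow In-context Sampling

### 4.1 Observation: Ties keep the sampler computing

There is a natural obstacle to a lower bound. If $m=x_i$ at some step, then the advantage of $x_i$ over $x_j$, measured in logits divided by $\lambda$, grows by $\Delta_s\|x_i-x_j\|^2/2$. A sampler that has selected one sample therefore keeps it.

We prevent this by giving every sample a mirror image across a fixed hyperplane. A seed in the hyperplane stays there, so the sampler can select only a pair. The distance of each pair from the hyperplane is then a free parameter in its logit. We use these parameters to hand control to a new group of samples at each step. Each group reads one coordinate and writes a folded copy of it into the next.

### 4.2 Theory: A lower bound on depth

**Theorem 2 (Depth lower bound).** *Let $L$ be sufficiently large. Let $1\le k\le L/2-1$ and $2\le B\le L$ be integers, and suppose that*

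$$
10^4\,Bk^2\sqrt{\log L}\,/L\ \le\ R\ \le\ L^2 .
$$

*There is a dataset of $N=2+2k(B+1)$ points in $\mathbb R^{k+3}$, with norms at most $R$, for which the following holds. If a transformer of size at most $S$, where $S\ge L$, satisfies*

$$
\Pr_{z_0\sim\mathcal N(0,I)}\big[\|\hat z-z_L\|>R/4\big]\le\exp\big(-C(RL)^4\big),
$$

*then its depth is at least $c\,k\log B/\log S$.*

The proof is in Appendix C. The transformer may depend on the dataset. Three choices of parameters give the following consequences.

**Corollary 3.** *Consider transformers of size $L^{O(1)}$, with $L$ sufficiently large.*

1. *On some dataset of radius at most $R=L^2$, accuracy $R/4$ on all seeds requires depth $\Omega(L)$.*
2. *On some dataset of radius at most $R=L/\log L$, accuracy $R/4$ on all seeds requires depth $\Omega(L/\log^2L)$. On the same dataset, depth $O(\log^2L)$ gives accuracy $L^{-100}$ with probability $1-L^{-100}$.*
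3. *Let $C\log^2L\le\log(1/\delta)\le L$. On some dataset in the unit ball, accuracy $1/L$ with probability $1-\delta$ requires depth $\Omega\big((\log\frac1\delta)^{1/8}/(\log L)^{5/4}\big)$, and depth $O(\log\frac1\delta\cdot\log L)$ suffices.*

*Proof.* For the lower bounds, apply Theorem 2. In part 1 take $k=\lfloor L/2\rfloor-1$ and $B=\lfloor\sqrt L\rfloor$. In part 2 take $k=\lfloor L/\log L\rfloor$ and $B=2$. In part 3 take $B=2$, $k=\lfloor c(\log(1/\delta)/\log^2L)^{1/8}\rfloor$ and the smallest admissible $R$. The datasets in parts 2 and 3 satisfy the hypothesis of Theorem 1, which gives the upper bounds. ∎

The hard seeds have norm at most $5(RL)^2$. After adding polynomially many unused coordinates, they lie in the ball $\|z_0\|\le\sqrt d$. Thus the lower bounds in parts 1 and 2 persist when accuracy is demanded only up to the typical norm of a Gaussian seed.

## 5 Discussion and Limitations

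**Depth and sampling steps.** Theorem 1 of [1] is stated for all seeds, and in that form its depth is optimal up to a constant. For the Gaussian seeds that the sampler uses, a given depth supports far more steps than it has layers. Our constants are large, so this is an asymptotic statement about expressivity. It does not identify what a trained model computes.

**Scope.** We treat the unsmoothed sampler on the equispaced grid. We do not know whether the norm condition in Theorem 1 is necessary, or whether $\log^2L$ is optimal for constant $\delta$. The exponent of $\log(1/\delta)$ in Corollary 3 is also undetermined. Theorem 2 concerns the map from seeds to outputs, and gives no lower bound for approximating only the output law.

## References

[1] A. Adibi, A. Jafari, M. Ghavamzadeh, H. Daneshmand. Transformers as in-context samplers: From closed-form diffusion to estimation-free sampling. arXiv:2609.08981.

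[2] C. Scarvelis, H. Sáez de Ocáriz Borde, J. Solomon. Closed-form diffusion models. TMLR, 2025.

[3] K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.

[4] Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. 2018.

[5] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[6] M. Telgarsky. Neural networks and rational functions. ICML, 2017.

[7] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[8] P. Rosu, L. Carin, X. Cheng. From softmax to score: Transformers can effectively implement in-context denoising steps. NeurIPS, 2025.

[9] M. Smart, S. Ganguly, N. Metya, A. Morozov, A. Sengupta. Attention as in-context empirical Bayes: A two-stage view via particle dynamics. arXiv:2605.29351.

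[10] W. Xu, Z. Shen, Y. Lu, W. Liao, R. Lai. Transformer-based in-context score operator learning for diffusion models. arXiv:2610.13690.

[11] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, N. Anari. Parallel sampling of diffusion models. NeurIPS, 2023.

[12] H. Chen, Y. Ren, L. Ying, G. Rotskoff. Accelerating diffusion models with parallel sampling: Inference at sub-linear time complexity. arXiv:2405.15986.

[13] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. ICML, 2025.

[14] G. Li, C. Cai, Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. 2025.

[15] G. Li, Y. Yan. Adapting to unknown low-dimensional structures in score-based diffusion models. NeurIPS, 2024.

[16] G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. 2024.

[17] C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. Parrilo. Elliptic sampling: Optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.

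[18] F. Piazzon, A. Sommariva, M. Vianello. Caratheodory–Tchakaloff subsampling. Dolomites Research Notes on Approximation, 2017.

[19] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[20] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166.

[21] Y. Liu. Perfect diffusion is $\mathsf{TC}^0$ – Bad diffusion is Turing-complete. arXiv:2507.12469.

[22] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[23] D. J. Newman. Rational approximation to $|x|$. Michigan Mathematical Journal 11, 1964.

## Appendix A. Related Work

**In-context denoising.** Rosu et al. [8] implement denoising steps with a modified attention operator, and [1] does so with standard softmax. Smart et al. [9] relate depth to a denoising particle flow, and Xu et al. [10] study score learning from prompts. We take from [1] the attention head that evaluates $m(\lambda,y)$.

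**Fast diffusion solvers.** Picard iteration parallelizes sampling in [11, 12, 13], and overlapping the work on successive time windows appears in [11, 13]. The round bounds in this line rely on Lipschitz scores, and the total number of score evaluations remains polynomial. For Gaussian mixtures, [14] proves a dimension-free bound in law with polynomial dependence on $1/\varepsilon$.

Several tools in Appendix B have precedents. The anchoring event is a version of the typical sets of [14, 15]. Density ratios along a deterministic sampler are tracked in [16]. Holomorphic extension is combined with collocation in [17]. Lemma 8 is the subsampling method of [18].

**Lower bounds.** The bounds of [19, 20] concern adversarially approximated score oracles. Liu [21] obtains sequential computation from drifts that need not be scores, and argues that models with exact scores are computationally shallow when bounded error probability is allowed. Theorem 2 shows that exact scores do require depth on exceptional seeds. Unconditional transformer lower bounds for composition tasks are known under causal masking [22]. Ours allows arbitrary masks and relies on the seed being real-valued.

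## Appendix B. Proof of Theorem 1

Fix $\theta=10^{-7}$ and $n_0=\lceil4\Lambda/\theta\rceil$. Note that $\Lambda\ge1$. Write $R=cL/\sqrt\Lambda\le L$. If $L\le2n_0$, we use one layer per step, as described in Section B.5. Assume from now on that $L>2n_0$.

### B.1 Typical trajectories

Call $(\lambda,y)$ *anchored* if some sample $x_*$, its anchor, satisfies

$$
|\langle y-\lambda x_*,\,x_i-x_*\rangle|\le2\sqrt\Lambda\,\|x_i-x_*\|\qquad\text{for all }i.
$$

Let $p_\lambda$ be the density of $\frac1N\sum_i\mathcal N(\lambda x_i,I_d)$. Conditioning on the mixture component and applying the Gaussian tail bound gives

$$
\Pr_{y\sim p_\lambda}[(\lambda,y)\text{ is not anchored}]\le Ne^{-2\Lambda}.\tag{3}
$$

At an anchored point put $r_i=\lambda\|x_i-x_*\|$. Then

$$
w_i\le w_i/w_*\le e^{2\sqrt\Lambda r_i-r_i^2/2}\le e^{4\Lambda-r_i^2/4}.
$$

Summing, and then applying Jensen's inequality, we obtain

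$$
\sum_iw_ie^{r_i^2/4}\le e^{5\Lambda},\qquad \lambda^2\operatorname{tr}\Sigma\le\sum_iw_ir_i^2\le20\Lambda.\tag{4}
$$

The Euler iterate $y_s$ does not have density $p_{\lambda_s}$. The next lemma controls the discrepancy created by one step.

**Lemma 4.** *For $\lambda,\Delta\ge0$, the map $T(y)=y+\Delta m(\lambda,y)$ is a diffeomorphism of $\mathbb R^d$. With $V=\operatorname{tr}\Sigma(\lambda,y)$,*

$$
\log\frac{p_\lambda(y)}{p_{\lambda+\Delta}(T(y))\det\partial T(y)}\le\tfrac12\Delta^2V(1+\lambda^2V).
$$

*Proof.* The Jacobian $I+\lambda\Delta\Sigma$ is symmetric and at least $I$. Thus $T$ is the gradient of a smooth strongly convex function, and so is a diffeomorphism.

Put $g_i=y-\lambda x_i$ and $g_i'=T(y)-(\lambda+\Delta)x_i=g_i-\Delta(x_i-m)$. Jensen's inequality gives

$$
\frac{p_{\lambda+\Delta}(T(y))}{p_\lambda(y)}=\sum_iw_ie^{-(\|g_i'\|^2-\|g_i\|^2)/2}\ge e^{-\lambda\Delta V-\Delta^2V/2}.
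$$

Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we also have $\log\det\partial T\ge\lambda\Delta V-\lambda^2\Delta^2V^2/2$. The first-order terms cancel, which proves the claim. ∎

**Lemma 5.** *With probability at least $1-\delta$, the point $(\lambda_s,y_s)$ is anchored for every $s\le L-n_0$.*

*Proof.* For $s\le L-n_0$, let $E_s$ be the set of seeds whose first non-anchored index is $s$. Fix a seed in $E_s$. By (2) and (4), each $j<s$ satisfies

$$
V_j:=\operatorname{tr}\Sigma(\lambda_j,y_j)\le\min\{R^2,\ 20\Lambda/\lambda_j^2\}.
$$

For $j\le L/2$ we have $\Delta_j\le8/L$, and also $\Delta_j/\lambda_j\le4/j$ if $j\ge1$. For $j>L/2$ we have $\Delta_j/\lambda_j\le2/(L-j-1)$. Splitting the sum at $n_0$ and $L/2$ gives

$$
\sum_{j<s}\Delta_j^2V_j\le\frac{64c^2(n_0+1)}{\Lambda}+\frac{320\Lambda}{n_0}+\frac{80\Lambda}{n_0-1}\le\frac1{11},
$$

provided $c$ is small enough.

Since $(1+20\Lambda)/2\le11\Lambda$, Lemma 4 telescopes to

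$$
p_0(z_0)\le e^\Lambda\,p_{\lambda_s}(y_s)\det(\partial y_s/\partial z_0)\qquad\text{on }E_s.
$$

Integrate over $E_s$, change variables to $y_s$, and use (3). This gives $\Pr[E_s]\le Ne^{-\Lambda}=\delta/L$. Summing over $s$ proves the lemma. ∎

For the rest of the analysis, fix a seed satisfying the conclusion of Lemma 5.

### B.2 A complex neighborhood of the trajectory

Extend $m$ to complex arguments, with $\langle\cdot,\cdot\rangle$ bilinear and $\|\cdot\|$ the Hermitian norm. Set $\rho=1/(400\sqrt\Lambda)$.

**Lemma 6.** *Suppose that $\lambda>0$ and that $(\lambda,y)$ has anchor $x_*$. The function*

$$
(\zeta,\xi)\mapsto m\big((1+\zeta)\lambda,\ y+\zeta\lambda x_*+\xi\big)-x_*
$$

*is holomorphic near the set $\{|\zeta|\le1/(400\Lambda),\ \|\xi\|\le\rho\}$, and its norm on that set is at most $8\sqrt\Lambda/\lambda$.*

*Proof.* The logit of $x_i$ minus that of $x_*$ equals

$$
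(1+\zeta)\langle y-\lambda x_*+\xi,\ \lambda(x_i-x_*)\rangle-(1+\zeta)^2r_i^2/2.
$$

Its change $u_i$ from the value at $(0,0)$ satisfies

$$
|u_i|\le\frac{4r_i/\sqrt\Lambda+2r_i^2/\Lambda}{400}\le\frac{2+4r_i^2/\Lambda}{400}.
$$

By (4) and Jensen's inequality, $\sum_iw_ie^{2|u_i|}\le e^{0.41}\le(5/4)^2$. Hence $|\sum_iw_ie^{u_i}-1|\le1/4$, so the softmax denominator has modulus at least $3/4$. By Cauchy–Schwarz and (4), the numerator $\sum_iw_ie^{u_i}(x_i-x_*)$ has norm at most $\frac54\sqrt{20\Lambda}/\lambda$. Finally, $\frac53\sqrt{20}<8$. ∎

**Windows.** Partition the integers in $[n_0,L-n_0)$ into consecutive windows $I_1,\dots,I_W$. A window starting at $b$ has length $\lfloor\omega/2\rfloor$, where

$$
\omega=\theta\min\{b,L-b\}/\Lambda\ge4.
$$

The last window is truncated if necessary. While $b\le L/2$, each complete window multiplies $b$ by at least $1+\theta/(4\Lambda)$. After that, each one multiplies $L-b$ by at most $1-\theta/(4\Lambda)$. Therefore $W=O(\Lambda\log L)$.

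Fix a window starting at $b$, and an anchor $x_*$ of $(\lambda_b,y_b)$. Regard $\lambda_s$ and $\Delta_s$ as rational functions of a complex variable $s$. For $|s-b|\le\omega$, both $|L-s|$ and $|L-s-1|$ are at least $(L-b)/2$. It follows that

$$
\Big|\frac{\lambda_s}{\lambda_b}-1\Big|\le\frac{4\theta}\Lambda,\qquad|\Delta_s|\le L,\qquad|\Delta_s|\frac{8\sqrt\Lambda}{\lambda_b}\le\frac{64\sqrt\Lambda}{\min\{b,L-b\}}\le\frac{\rho}{64\omega}.\tag{5}
$$

Define

$$
G(s,\xi)=\Delta_s\big[m\big(\lambda_s,\ y_b+(\lambda_s-\lambda_b)x_*+\xi\big)-x_*\big].
$$

By Lemma 6, (5) and Cauchy's estimate, $G$ is holomorphic and, for $|s-b|\le\omega$,

$$
\|G\|\le\frac\rho{64\omega}\quad\text{if }\|\xi\|\le\rho,\qquad\qquad\|\partial_\xi G\|\le\frac1{32\omega}\quad\text{if }\|\xi\|\le\frac\rho2.\tag{6}
$$

The displacement $\xi_s=y_s-y_b-(\lambda_s-\lambda_b)x_*$ satisfies $\xi_b=0$ and $\xi_{s+1}=\xi_s+G(s,\xi_s)$. By induction, $\|\xi_s\|\le\rho/128$ throughout the window.

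### B.3 Compressing one window

Write $f_s=\Delta_sm(\lambda_s,y_s)$ for the true increment at step $s$.

**Lemma 7.** *For every integer $q\ge1$ and every window, there is an $\mathbb R^d$-valued polynomial in $s$, of degree less than $q$, within $3L^22^{-q}$ of $f_s$ on the window.*

*Proof.* If $\omega<2q$, the window has fewer than $q$ points and we interpolate exactly. Assume $\omega\ge2q$.

For a polynomial $P$, let $\mathcal SP$ be the polynomial with $\mathcal SP(0)=0$ and $\mathcal SP(\zeta+1/\omega)-\mathcal SP(\zeta)=P(\zeta)/\omega$. Faulhaber's formula reads

$$
\mathcal S\zeta^k=\frac1{k+1}\sum_{j=0}^k\binom{k+1}j\mathsf B_j\,\omega^{-j}\zeta^{k+1-j},
$$

where the Bernoulli numbers satisfy $|\mathsf B_j|\le j!$. For $k<q$ and $|\zeta|\le1$, this has modulus at most $\frac1{k+1}\sum_j(q/\omega)^j\le\frac2{k+1}$. Let $\|P\|_2$ be the $\ell^2$ norm of the coefficients of $P$. Cauchy–Schwarz gives

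$$
\sup_{|\zeta|\le1}\|\mathcal SP(\zeta)\|\le3\|P\|_2\qquad(\deg P<q).\tag{7}
$$

Consider the ball of $\mathbb R^d$-valued polynomials of degree less than $q$ with $\|P\|_2\le\rho/64$. Map $P$ to the first $q$ terms of the Taylor series of

$$
H_P(\zeta)=\omega\,G\big(b+\omega\zeta,\ \mathcal SP(\zeta)\big).
$$

By Parseval's identity, the $\ell^2$ norm of the Taylor coefficients is at most the supremum on the unit disc. So (6) and (7) show that this map preserves the ball and has Lipschitz constant at most $3/32$. Let $P$ be its fixed point. Cauchy's coefficient bound gives

$$
\|H_P(\zeta)-P(\zeta)\|\le\rho2^{-q}/32\qquad(|\zeta|\le1/2).
$$

Thus $\tilde\xi_s=\mathcal SP((s-b)/\omega)$ starts at $0$ and obeys the recursion for $\xi_s$, up to an error of $\rho2^{-q}/(32\omega)$ per step. Let $E$ be the maximum of $\|\tilde\xi_s-\xi_s\|$ on the window. By (6),

$$
E\le\frac\omega2\cdot\frac{E+\rho2^{-q}}{32\omega},
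$$

so $E\le\rho2^{-q}$. Consequently $G(s,\xi_s)$ is within $2^{-q}$ of $P((s-b)/\omega)/\omega$.

Finally, $f_s=G(s,\xi_s)+\Delta_sx_*$. The second term is holomorphic and bounded by $L^2$ on $|s-b|\le\omega$. Its first $q$ Taylor terms approximate it within $2L^22^{-q}$ on the window. ∎

The next lemma recovers such polynomials stably from a few grid points.

**Lemma 8 (cf. [18]).** *For every nonempty finite $I\subset\mathbb R$, there are a subset $J\subseteq I$ with $|J|<2q$ and a matrix $Q\in\mathbb R^{I\times J}$ with two properties. First, $Q(P|_J)=P|_I$ whenever $\deg P<q$. Second, for all vectors $(\varphi_s)_{s\in J}$,*

$$
\sum_{s\in I}\|(Q\varphi)_s\|\le|I|\max_{s\in J}\|\varphi_s\|.
$$

*Proof.* Apply Carathéodory's theorem for cones to the vector $\sum_{s\in I}(1,s,\dots,s^{2q-2})$. It gives a set $J$ of at most $2q-1$ points and weights $\gamma_s>0$ such that $\sum_J\gamma_sP(s)=\sum_IP(s)$ whenever $\deg P\le2q-2$.

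In particular, $\sum_J\gamma_s=|I|$, and restriction from $\ell^2(I)$ to $\ell^2(J,\gamma)$ is an isometry on polynomials of degree less than $q$. Let $Q$ be the orthogonal projection onto the image of this isometry, followed by its inverse. Coordinate by coordinate, we get $\sum_I\|(Q\varphi)_s\|^2\le\sum_J\gamma_s\|\varphi_s\|^2$. Cauchy–Schwarz completes the proof. ∎

### B.4 Refining the windows in parallel

Set

$$
K=W+\big\lceil n_0\log_2(2L^4)+\log_2(1/\varepsilon)\big\rceil,\qquad q=K+\big\lceil\log_2(96L^3/\rho)\big\rceil.
$$

Both are $O(D)$. Apply Lemma 8 to each window $I_j$ to obtain nodes $J_j$. Let $J$ be their union and $Q$ the resulting block-diagonal matrix. These objects depend on neither the dataset nor the seed. Lemmas 7 and 8 give

$$
\sum_{n_0\le s<L-n_0}\|(Q(f|_J))_s-f_s\|\le6L^32^{-q}\le\frac\rho{16}2^{-K}.\tag{8}
$$

The algorithm first computes $y_{n_0}$ by $n_0$ ordinary steps. It keeps a register $\varphi_s\in\mathbb R^d$ for each $s\in J$, initially zero. The registers define estimated states

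$$
\hat y_s=y_{n_0}+\sum_{n_0\le s'<s}(Q\varphi)_{s'}.
$$

In round $n=1,\dots,K$, the following updates are made simultaneously.

- For each window $j<n$, set $\varphi_s\leftarrow\Delta_sm(\lambda_s,\hat y_s)$ for $s\in J_j$.
- If $n\le W$ and window $n$ starts at $b$, set $\varphi_s\leftarrow\Delta_sm(\lambda_b,\hat y_b)$ for $s\in J_n$.

Let $e_j^{n}=|I_j|\max_{s\in J_j}\|\varphi_s-f_s\|$ after round $n$. We prove by induction on $n$ that

$$
e_j^{n}\le\frac\rho{16}2^{j-n}\qquad\text{for }j\le\min\{n,W\}.\tag{9}
$$

Suppose first that $j<n$ and $s\in J_j$. Before round $n$, Lemma 8, (8) and the induction hypothesis give

$$
\|\hat y_s-y_s\|\le\sum_{i\le j}e_i^{n-1}+\frac\rho{16}2^{-K}\le\frac{5\rho}{16}2^{j-n}.
$$

Both $\xi_s$ and $\xi_s+\hat y_s-y_s$ therefore have norm at most $\rho/2$. By (6), the new error is at most $\frac\omega2\cdot\frac1{32\omega}\cdot\frac{5\rho}{16}2^{j-n}$, which proves (9) in this case.

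Suppose next that $j=n$. The same sum over earlier windows gives $\|\hat y_b-y_b\|\le3\rho/16$. By Lemma 6 and (5), both the new $\varphi_s$ and $f_s$ lie within $\rho/(64\omega)$ of $\Delta_sx_*$. Hence $e_n^n\le\rho/64$, and the induction is complete.

After round $K$, (8) and (9) give $\|\hat y_{L-n_0}-y_{L-n_0}\|\le2^{W-K}$. The algorithm performs the last $n_0$ steps of (1) starting from $\hat y_{L-n_0}$. By (2), each of these steps is globally $2L^4$-Lipschitz. The final error is at most $(2L^4)^{n_0}2^{W-K}\le\varepsilon$.

### B.5 Transformer implementation

Store the state and the registers in the last token. Suppose that $\hat y$ is a fixed linear function of these blocks. As in [1], use a head with

$$
\text{query }(\lambda\hat y,\ 1),\qquad\text{keys }\big(x_i,\ -\lambda^2\|x_i\|^2/2\big),\qquad\text{values }x_i.
$$

This head writes $m(\lambda,\hat y)$ exactly into its own scratch block.

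Updating the state or the registers, and clearing the scratch blocks, is a linear operation. The feedforward network performs it exactly, using $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$. In round $K$ it also writes $\hat y_{L-n_0}$ into the state block. Keys and values involve only the unchanged data blocks, so the registers of other tokens have no effect. The last token sees all samples under either mask.

An ordinary step takes one layer with one head. A round takes one layer with at most $|J|\le2qW$ heads. The depth is therefore $2n_0+K=O(D)$, and the dimensions are $O(dqW)=O(dD^2)$. By Lemma 8, every column of $Q$ has $\ell^1$ norm at most $L$. Since $\lambda_s,\Delta_s\le L$, all weights have magnitude at most $L^2$. Together with Lemma 5, this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 The dataset

For $0\le j\le k$, put $s_j=L-1-k+j$ and $\mu_j=\lambda_{s_j}$. The gaps $\eta_j=\mu_{j+1}-\mu_j$, for $0\le j<k$, increase with $j$. We have $\mu_0\ge L/(4k)$ and $\eta_0\ge L/(2k^2)$. For $j\ge1$, let $\nu_j=(\mu_{j-1}+\mu_j)/2$. Define

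$$
\kappa=\frac R{32B\sqrt k},\qquad U=\kappa^2\eta_0,\qquad\beta=128B^2\kappa^2=\frac{R^2}{8k},\qquad A=4(RL)^2.
$$

The hypothesis on $R$ gives

$$
\mu_0U\ge\frac{(RL)^2}{8192B^2k^4}\ge10240\log L.\tag{10}
$$

The samples form groups $0,\dots,k$. Group $0$ has the single index $i=0$, with $a_{0,0}=0$ and $\alpha_{0,0}=0$. For $1\le j\le k$ and $0\le i\le B$, set

$$
a_{j,i}=\kappa i\,e_j+(-1)^{i+1}g_j\,e_{j+1},\qquad\alpha_{j,i}=-\frac{Ui^2}2-\beta\sum_{l=1}^j\nu_l.
$$

Here $e_1,\dots,e_{k+3}$ is the standard basis, $g_j=2B\kappa\eta_0/\eta_j$ for $j<k$, and $g_k=R/2$. Each index contributes the mirror pair

$$
x_{j,i}^\pm=a_{j,i}+\frac{\alpha_{j,i}}Ae_{k+2}\pm H_{j,i}\,e_{k+3},
$$

where $H_{j,i}>0$ is chosen so that $\|x_{j,i}^\pm\|^2=R^2-2j\beta$.

Such a choice exists. Indeed, $2j\beta\le R^2/4$ and $\|a_{j,i}\|^2\le R^2/3$. Also $|\alpha_{j,i}|\le R^2L$, so $|\alpha_{j,i}|/A\le1/(4L)\le R/2$.

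The first step of (1) adds $\Delta_0\bar x$, where $\bar x$ is the sample mean. We use the segment of seeds

$$
z_0(\xi)=\xi\kappa\eta_0e_1+Ae_{k+2}-\Delta_0\bar x,\qquad\xi\in[-1,B+1].
$$

They have norm at most $5(RL)^2$, and they give $y_1=\xi\kappa\eta_0e_1+Ae_{k+2}$.

By symmetry, coordinate $k+3$ of $y_s$ is always zero. Coordinate $k+2$ stays within $1/4$ of $A$ for $s\ge1$, because $\sum_s\Delta_s\le L$. For $s\ge1$, define the *priority* of a sample as its logit divided by $\lambda_s$, plus the common term $\lambda_sR^2/2$. The priority of $x_{j,i}^\pm$ is

$$
\underbrace{\beta\sum_{l=1}^j(\lambda_s-\nu_l)}_{\text{clock term}}+\langle y_s,a_{j,i}\rangle-\frac{Ui^2}2+\mathrm{err},\qquad|\mathrm{err}|\le\frac1{16L}\le\frac U{16}.\tag{11}
$$

### C.2 One group acts at a time

Call group $0$ *active* at steps $1,\dots,s_0$, and call group $j\ge1$ active at step $s_j$. For $j\ge1$, define the accumulated leakage

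$$
\Theta_j(s)=\sum_{1\le s'<s,\ s'\ne s_j}\Delta_{s'}\cdot(\text{total weight of group }j\text{ at step }s').
$$

**Lemma 9.** *For every $\xi\in[-1,B+1]$ and $1\le s\le L-1$, the following hold.*

*(a) $\Theta_j(s)\le U/(32j\beta)$ for all $j\ge1$.*

*(b) At step $s$, each sample in an inactive group $j$ has weight at most $L^{-10}$, unless $s\le s_0$ and $\lambda_s<40\log L/(j\beta\mu_0)$.*

*Proof.* We use induction on $s$.

*Part (b) at earlier steps implies part (a).* We have $\lambda_{s'+1}\le4\lambda_{s'}$ for $1\le s'\le L-2$. The exceptional steps in (b) therefore have total length $\sum\Delta_{s'}\le160\log L/(j\beta\mu_0)$. By (10), this is at most $U/(64j\beta)$. The other steps contribute at most $2(B+1)L^{-9}$. For large $L$ this is also at most $U/(64j\beta)$, since

$$
\frac U{64j\beta}=\frac{\eta_0}{8192B^2j}\ge\frac{L^{-4}}{4096}.
$$

*Part (a) implies part (b).* Among the first $k+1$ coordinates, coordinate $l$ is moved only by groups $l-1$ and $l$. By (a), the total contribution of inactive groups to coordinate $l$ of $y_s$ has magnitude at most

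$$
\frac{\kappa\eta_0}{1000B}\quad\text{if }l\le k,\qquad\qquad\frac U{8R}\quad\text{if }l=k+1.\tag{12}
$$

Coordinate $k+1$ receives no other contribution, since group $k$ is active only at the final step.

Put $\bar\eta=\eta_0$ if $s\le s_0$, and $\bar\eta=\eta_{j'-1}$ if $s=s_{j'}$ with $j'\ge1$. Apart from leakage, a coordinate $l\le k$ receives two contributions. The first has magnitude at most $2B\kappa\eta_0$, and comes from the seed or from the active step of group $l-1$. The second has magnitude at most $B\kappa\bar\eta$, and comes from the active step of group $l$ if that step has occurred. So the coordinate has magnitude at most $4B\kappa\bar\eta$.

The terms of (11) other than the clock term thus have total magnitude at most

$$
12B^2\kappa^2\bar\eta+UB^2/2+U/8\le\beta\bar\eta/8.
$$

The clock term of the active group exceeds that of an inactive group $j$ by a gap $\Gamma\ge\beta\bar\eta/2$. The corresponding priorities differ by at least $\Gamma/2$. Hence each sample of group $j$ has weight at most $e^{-\lambda_s\Gamma/2}$.

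If $\lambda_s\ge\mu_0/2$, this weight is at most $e^{-\mu_0\beta\eta_0/8}\le L^{-10}$, by (10). Otherwise $s\le s_0$ and $\Gamma\ge j\beta\mu_0/2$. The weight is then at most $e^{-\lambda_sj\beta\mu_0/4}$, which proves (b). ∎

### C.3 Counting oscillations

**Lemma 10.** *The interval $[-1,B+1]$ contains $B^k$ closed intervals with disjoint interiors, with the following property. On each of them, coordinate $k+1$ of $z_L$ is at least $0.49R$ at one endpoint and at most $-0.49R$ at the other.*

*Proof.* For $1\le j\le k$, let $\chi_j(\xi)=\langle y_{s_j},e_j\rangle/(\kappa\eta_0)$. This is a continuous function of $\xi$.

Suppose that $\chi_j(\xi)=i\in\{0,\dots,B\}$. At step $s_j$, coordinate $j+1$ contains only leakage. By (11) and (12), the priority of $x_{j,i'}^\pm$ equals $-U(i-i')^2/2$ plus a term common to the group, up to an error of $U/8$. So the pair $x_{j,i}^\pm$ leads the rest of its group by at least $U/4$. By (10) and Lemma 9(b), this pair has total weight at least $1-NL^{-10}\ge0.99$.

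If $j<k$, then $\eta_jg_j=2B\kappa\eta_0$, and (12) gives

$$
(-1)^{i+1}\chi_{j+1}(\xi)\ge1.96B-0.001>B.\tag{13}
$$

If $j=k$, then

$$
(-1)^{i+1}\langle z_L,e_{k+1}\rangle\ge0.49R.\tag{14}
$$

By (12), $\chi_1$ runs from below $0$ to above $B$ on $[-1,B+1]$. Consider any interval on which $\chi_j$ takes a value below $0$ and a value above $B$. The intermediate value theorem gives a monotone sequence of points in it at which $\chi_j=0,1,\dots,B$.

If $j<k$, then (13) shows that $\chi_{j+1}$ takes a value below $0$ and a value above $B$ on each of the $B$ intervals between consecutive points. We repeat this subdivision $k$ times and apply (14) at the last stage. ∎

### C.4 Shallow transformers oscillate less

The degree of a rational function is the larger of the degrees of its numerator and denominator. We use Newman's theorem [23]: for every $n\ge5$, some rational function of degree $O(n)$, with no pole on $[-1,1]$, approximates $|x|$ there within $3e^{-\sqrt n}$.

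**Lemma 11.** *Consider a transformer of size at most $S\ge2$ and depth $D\le S$. Suppose that its input is affine in $\xi$, with entries bounded by $2^{O(S)}$ on an interval. On that interval, each output coordinate is within $2^{-S}$ of a pole-free rational function of $\xi$ of degree $S^{O(D)}$.*

*Proof.* If $D=0$ the output is affine, so assume $D\ge1$. Attention outputs are convex combinations of values. A layer therefore sends entries bounded by $M\ge1$ to entries bounded by $2^{O(S)}M$. All hidden states thus lie in a cube of radius $2^{O(S^2)}$.

Enlarge this radius by one. On the enlarged cube, the logits, values, preactivations and Lipschitz constant of each layer are bounded by $2^{O(S^2)}$. It therefore suffices to approximate each layer there within $2^{-C_1S^3}$, for a large constant $C_1$. The approximate states then stay in the enlarged cube, and the readout error is at most $2^{-S}$.

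Let $T=C_2S^3$, with $C_2$ large. After rescaling, Newman's theorem gives a rational function of degree $O(T^2)$ within $e^{-3T}$ of ReLU on $[-e^T,e^T]$. Use it in place of ReLU in every feedforward network.

Write an attention weight with logits $\ell_l$ as $1/\sum_le^{\ell_l-\ell_j}$, where the sum is over unmasked positions. Clip each difference $\ell_l-\ell_j$ to $[-T,T]$. If some difference exceeds $T$, both the old and the new weight are at most $e^{-T}$. Otherwise both denominators are at least $1$ and differ by at most $Se^{-T}$. In either case the weight changes by at most $Se^{-T}$.

The clipping function is $\operatorname{ReLU}(x+T)-\operatorname{ReLU}(x-T)-T$, so we may approximate it with the same rational function. We also replace the exponential by a Taylor polynomial of degree $O(T)$, accurate to $e^{-T}$ on $[-T-1,T+1]$. Each denominator changes by $O(Se^{-T})$ and stays above $1/2$. The total error of the layer is $2^{O(S^2)}e^{-T}$, which is small enough when $C_2$ is large.

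Degrees of rational functions are subadditive under sums and products, unchanged by reciprocals, and submultiplicative under composition. A modified layer consists of a constant number of stages. Each stage takes linear combinations of $S^{O(1)}$ terms, pairwise products, or reciprocals, or applies a univariate function of degree $S^{O(1)}$. Each layer, and the readout, therefore multiplies the largest degree by $S^{O(1)}$. ∎

### C.5 Completion of the proof

Let $F$ be the set of seeds at which $\|\hat z-z_L\|>R/4$. Let $Z$ be the set of at most $2B^k$ seeds corresponding to the endpoints in Lemma 10. We first translate $Z$ slightly so that it avoids $F$.

By (2), the map $z_0\mapsto z_L$ has Lipschitz constant at most

$$
LR^2\exp\Big(R^2\sum_s\lambda_s\Delta_s\Big)\le LR^2e^{(RL)^2/2}\le e^{(RL)^2}.
$$

Put $\tau=e^{-2(RL)^2}$ and $d=k+3$. Draw $u$ uniformly from the cube $[-\tau/\sqrt d,\tau/\sqrt d]^d$. Translating a seed by $u$ changes $z_L$ by at most $e^{-(RL)^2}\le1/L\le R/100$.

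The cube has volume $\exp(-O((RL)^3))$. On its translate by any $z\in Z$, the standard Gaussian density is at least $\exp(-O((RL)^4))$. Also $|Z|\le\exp(O((RL)^2))$. A union bound gives

$$
\Pr_u\big[(Z+u)\cap F\ne\emptyset\big]\le\exp\big(O((RL)^4)\big)\cdot\Pr[z_0\in F].
$$

This is less than one when the constant $C$ in Theorem 2 is large enough. Fix $u$ such that $Z+u$ avoids $F$.

Along the segment $z_0(\xi)+u$, coordinate $k+1$ of $\hat z$ is then at least $0.23R$ at one endpoint of each interval of Lemma 10, and at most $-0.23R$ at the other.

Let $D$ be the depth of the transformer. If $D>S$, the claimed bound holds because $k,B\le L\le S$. Otherwise Lemma 11 applies. Since $2^{-S}\le R/100$, the rational approximant is nonzero and has a zero in the interior of each of the $B^k$ intervals. Hence $B^k\le S^{O(D)}$, that is,

$$
D\ge c\,\frac{k\log B}{\log S}.
$$

This proves Theorem 2. ∎
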